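# One Hidden Layer Defeats Constant Learning Rates in Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

With a tabular softmax policy and a constant learning rate, REINFORCE is known to find the best arm of a stochastic bandit almost surely. We prove that this guarantee does not survive one trainable hidden layer. Take any nondegenerate Bernoulli bandit with at least three arms, and any two-layer linear or ReLU network without biases. For every initialization and every learning rate $\eta\le 1/2$, the policy converges to the best arm with *probability zero*, with or without a standard baseline. If the output layer starts at zero and no baseline is used, the regret is almost surely *linear* along a subsequence, with a slope that does not shrink with $\eta$.

Two findings drive the proof. First, a bounded number of lucky pulls can erase any logit margin below $\sqrt2$ times the squared norm of the hidden layer. Second, with three or more arms, training cannot hold the margin at that threshold. We also show that deeper networks can pull a suboptimal arm forever, and that decaying learning rates restore almost sure global convergence for wide two-layer linear networks.

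## 1. Introduction

REINFORCE (R. Williams, 1992) is usually run on a neural network, often with a learning rate that does not tend to zero. It explores only by sampling from its own policy. Classical stochastic approximation gives no reason to expect exact convergence in this regime.

Recent theory nevertheless supports the practice. Mei et al. (2023) proved that the gradient bandit algorithm, which is REINFORCE with one parameter per arm, converges almost surely to the best arm with a small constant learning rate. The softmax makes the noise vanish as the policy becomes deterministic, and it does so slowly enough that every arm keeps being sampled. Mei et al. (2024) allowed any constant learning rate, and Robertson et al. (2025) treated finite-horizon MDPs. Lin et al. (2025) covered fixed linear features under ordering conditions. Baudry et al. (2025) and Lattimore (2026) gave conditions for logarithmic or polylogarithmic regret in the tabular case.

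In all of these results the logits are linear in the parameters. This leaves the following question open.

> *Does REINFORCE with a constant learning rate still find the best arm when its features are learned?*

We answer in the negative, for networks that can represent every softmax policy.

| Reference | Policy | Learning rate | Probability of converging to the best arm |
|---|---|---|---|
| Mei et al. (2023) | tabular | small constant | $1$ |
| Mei et al. (2024) | tabular | any constant | $1$ |
| Lin et al. (2025) | fixed, suitably ordered features | constant | $1$ |
| **Theorem 5.1** | two layers, at least three arms | any constant $\le 1/2$ | $\mathbf 0$ |
| **Theorem 6.1** | three or more layers, Gaussian initialization | any constant | $\mathbf{<1}$ |
| **Theorem 7.1** | two wide linear layers, generic initialization | Robbins–Monro | $\mathbf 1$ |

*Table 1. Asymptotic behavior of REINFORCE on stochastic bandits.*

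Earlier work does not decide the question, for two reasons. **First**, guarantees for neural policy gradient concern other regimes, such as projected updates near initialization (Wang et al., 2020) or exact, entropy-regularized gradients at infinite width (Agazzi and Lu, 2021). **Second**, known failures come from poor fixed features, or from more aggressive updates such as natural and normalized gradients (Chung et al., 2021; Mei et al., 2021).

Our results have two main consequences.

- The failure at depth two needs no hard instance. It occurs on every instance we consider, and extra width, a smaller constant learning rate and a baseline all leave it in place.
- Learning rate decay, which is dispensable for tables, becomes necessary once features are learned.

Section 2 gives the setting, and Section 3 shows that the tabular argument still works for two arms. Section 4 develops the new tools, and Section 5 derives the main theorems. Sections 6 and 7 study depth and decay. Longer proofs are in the appendix.

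## 2. Gradient Bandit Algorithms with Network Policies

**Assumption 2.1.** There are $K\ge2$ arms with Bernoulli rewards of means $r(a)\in(0,1)$. Arm $1$ is the unique best arm, with gap $\Delta:=r(1)-\max_{a\ne1}r(a)$.

The policy is $\pi_\theta=\mathrm{softmax}(z_\theta)$, where
$$z_\theta=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)).$$
Here $x$ is a fixed unit vector, and $\phi$ is the identity or the ReLU, with $\phi'(0)=0$ for the latter.

**Algorithm 1.** In round $t$, sample $a_t\sim\pi_t:=\pi_{\theta_t}$, observe the reward $R_t$, and set
$$\theta_{t+1}=\theta_t+\eta\,(R_t-B_t)\,\nabla_\theta\log\pi_{\theta_t}(a_t).$$

The baseline $B_t\in[0,1]$ is a function of the past. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. The regret is $\mathrm{Reg}(T):=\sum_{t\le T}(r(1)-r(a_t))$. The stochastic gradient with respect to the logits, and its conditional mean, are
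$$g_t:=(R_t-B_t)(e_{a_t}-\pi_t),\qquad \bar g_t(a):=\mathbb E_t[g_t(a)]=\pi_t(a)\,(r(a)-\pi_t^\top r).\tag{1}$$

For two linear layers, put $W:=W_2\in\mathbb R^{K\times d}$ and $h:=W_1x\in\mathbb R^d$, and identify $\theta$ with $(W,h)$. Then $z=Wh$, and
$$W_{t+1}=W_t+\eta\,g_th_t^\top,\qquad h_{t+1}=h_t+\eta\,W_t^\top g_t.\tag{2}$$
The entries of $g_t$ sum to zero, so subtracting the average row from $W$ changes neither the policies nor the increments. We therefore take the columns of $W$ to sum to zero. Using Frobenius norms, define
$$H:=\|h\|^2,\qquad D:=\|W\|^2-H,\qquad p:=1-\pi(1),\qquad m:=z(1)-\max_{b\ne1}z(b).$$

**Proposition 2.2.** One step of (2) gives
$$z'=z+\eta(Hg+WW^\top g)+\eta^2\langle g,z\rangle g,\tag{3}$$
$$H'=H+2\eta\langle g,z\rangle+\eta^2\|W^\top g\|^2,\qquad D'=D+\eta^2\big(\|g\|^2H-\|W^\top g\|^2\big).\tag{4}$$
If $\eta\le1/2$, then
$$\|\theta_{t+1}-\theta_t\|\le(1-\pi_t(a_t))\,\|\theta_t\|,\qquad \min_a\pi_t(a)\ge e^{-\|\theta_t\|^2}/K.\tag{5}$$

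*Proof.* Expanding (2) gives (3) and (4). For (5), use $\|\theta_{t+1}-\theta_t\|\le\eta\|g_t\|\|\theta_t\|$, $\|g_t\|\le\sqrt2(1-\pi_t(a_t))$, and $|z(a)-z(b)|\le\sqrt2\|W\|\|h\|\le\|\theta\|^2$. ∎

## 3. Preliminary Analysis: Two Arms

The analysis of Mei et al. (2023) rests on quantities whose variance is bounded by a multiple of their drift. With two arms, the network still has such quantities.

**Proposition 3.1.** Let $K=2$, use two linear layers, and let $\eta\le\Delta/3$. Put $y^\pm:=h\pm W^\top(e_1-e_2)/\sqrt2$. If $y^+\neq0$ initially, then $\pi_t(1)\to1$ almost surely.

*Proof.* Let $\zeta_t:=\sqrt2\eta\,g_t(1)\in[-\frac12,\frac12]$ and $v_t:=\pi_t(1)\pi_t(2)$. By (2),
$$y^\pm_{t+1}=(1\pm\zeta_t)y^\pm_t,\qquad 2\sqrt2\,m_t=\|y_t^+\|^2-\|y_t^-\|^2 .$$
We have $\mathbb E_t\zeta_t=\sqrt2\eta\Delta v_t$ and $\mathbb E_t\zeta_t^2\le2\eta^2v_t$. Since $\zeta-\zeta^2\le\log(1+\zeta)\le\zeta$, there is $c>0$ such that $\log(1+\zeta_t)$ has conditional mean at least $cv_t$, and $\log(1-\zeta_t)$ has conditional mean at most $-cv_t$. Both means and both variances are $O(v_t)$.

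Apply Fact E.2. If $\sum_tv_t<\infty$, then $y_t^\pm$ converge, so $v_t$ has a positive limit, a contradiction. Hence $\sum_tv_t=\infty$ and the drifts dominate. Thus $\|y_t^+\|\to\infty$, $y_t^-\to0$ and $m_t\to\infty$. ∎

This works because all updates are diagonal in one basis, so evidence accumulates in the ratio $\|y^+\|/\|y^-\|$. With three arms the updates no longer commute.

## 4. New Analysis: No Margin Is Safe

Throughout this section $K\ge3$, the network has two linear layers, $\eta\le1/2$, and $B_t\le1-\alpha$ for a constant $\alpha\in(0,1]$. Positive constants $c,C$ may depend on the instance, $\eta$, $\alpha$ and the parameters of each statement. They never depend on the current state. Primes denote a later state.

### 4.1 Relative Margin: The Threshold $\sqrt2$

For a table, erasing a margin $m$ takes about $m/\eta$ rewarded pulls of inferior arms. For a network, (3) shows that the jumps grow with the weights. The relevant quantity is the *relative margin* $\rho:=m/H$.

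Suppose $p$ is tiny and the runner-up is pulled and rewarded. With $s=\eta(1-B_t)$, a relative margin $\rho<\sqrt2$ becomes either negative or, up to a small error, at most
$$\frac{\rho-2s}{1-s\rho}.$$
This map has a repelling fixed point at $\sqrt2$, and it does not depend on the size of the weights.

**Lemma 4.1 (Erasing a margin).** For all $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there are $c,C$ with the following property. Start from any state with $H\ge1$, $\|\theta\|^2\le\Lambda H$ and $\rho\le\sqrt2-\varepsilon$. With probability at least $c$, within $e^{CH}$ rounds the process reaches a state with $p'\ge c$ and $H'\ge cH$.

### 4.2 Layer Imbalance: The Role of the Third Arm

The margin is at most $z(1)$ minus the average of the other logits. Therefore
$$m\le\sqrt{K/(K-1)}\;\|W\|\|h\|\le\sqrt{3/2}\;\|W\|\|h\|.\tag{6}$$
This is the only place where $K\ge3$ matters. It shows that $\rho$ can be near $\sqrt2$ only if the imbalance $D$ is at least a constant fraction of $H$.

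Gradient flow conserves $D$ (Arora et al., 2018; Du et al., 2018), but discrete steps do not. By (4), an exploratory step raises $D$ by at most about $\eta^2H\max\{2-\rho^2,0\}$. This vanishes at the *same* threshold $\sqrt2$. A network that is safe from Lemma 4.1 thus stops producing the imbalance it needs to remain safe.

**Lemma 4.2 (Falling below the threshold).** For every $\Lambda\ge1$ there are $\varepsilon,c,C>0$ with the following property. Start from any state with $H\ge C$ and $\|\theta\|^2\le\Lambda H$. With probability at least $c$, within $e^{CH}$ rounds the process reaches a state with
$$\rho'<\sqrt2-\varepsilon,\qquad H'\ge H/2,\qquad \|\theta'\|^2\le36\Lambda H.$$

Applying Lemma 4.2, and then Lemma 4.1 with $72\Lambda$ in place of $\Lambda$, gives the following.

**Corollary 4.3.** For every $\Lambda\ge1$ there are $c,C$ such that the conclusion of Lemma 4.1 holds from every state with $H\ge C$ and $\|\theta\|^2\le\Lambda H$, whatever its margin.

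### 4.3 Growth of the Weights: The Hidden Layer Keeps Up

It remains to show that such states recur. If $h$ stays small, the updates can only transfer weight between nearby rows of $W$. Such transfers cannot spread the rows far apart.

**Lemma 4.4.** Let $M_t:=\max_{s\le t}\|\theta_s\|$. Almost surely on the event $\{M_t\to\infty\}$, we have $\limsup_t\|h_t\|/M_t>0$.

## 5. New Non-Convergence Results

### 5.1 Almost Sure Non-Convergence

**Theorem 5.1.** Let $K\ge3$ and $0<\eta\le1/2$. Consider a two-layer linear or ReLU network of any width, with any initialization. Suppose $\limsup_tB_t<1$ almost surely. Then
$$\mathbb P\big(\pi_t(1)\to1\big)=0 .$$

The baseline condition holds for $B_t=0$, for the running average reward, and for the exact value $\pi_t^\top r$.

*Proof.* First take the setting of Section 4. If $p_t\to0$, then $M_t\to\infty$ by (5). By Lemma 4.4, for some integer $\Lambda$ the hypotheses of Corollary 4.3 hold infinitely often. Fact E.3, applied for each $\Lambda$, then gives $p_t\ge c(\Lambda)$ infinitely often. This contradicts $p_t\to0$.

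Now take the general case. A ReLU unit with nonpositive pre-activation is frozen forever, so the set of active units eventually stops changing. For integers $n,k$, define a coupled process that agrees with the original up to round $n$. Afterwards it discards the inactive units, treats the others as linear, and uses the baseline $\min\{B_t,1-1/k\}$.

Almost surely, the original process coincides with one of these countably many processes. Each is either covered by the first paragraph, or has no units and plays uniformly. ∎

### 5.2 Almost Sure Linear Regret

Theorem 5.1 leaves room for brief lapses, or for an error that shrinks with $\eta$. The next result rules out both for a common initialization.

**Theorem 5.2.** In the setting of Theorem 5.1, let $B_t=0$. Suppose the output layer is initialized at zero, or the width is one. Then, almost surely,
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb I\{a_t=1\}\le\frac12,\qquad\text{and hence}\qquad\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}T\ge\frac\Delta2 .$$

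A linear network of width one is a table of logits multiplied by a trainable inverse temperature. One extra scalar parameter is thus enough to destroy the tabular guarantee.

The proof shows that a suboptimal arm repeatedly takes the lead while $H_t$ is at least of order $\log t$. By the next lemma, it then has a constant chance of being pulled for far longer than the entire past.

**Lemma 5.3 (Long runs).** Let $\eta>0$ and $B_t=0$. Fix a starting state and an arm $a$, and put $q_t:=1-\pi_t(a)$. Suppose that, as long as only $a$ is pulled, there are numbers $\omega_{1,t},\dots,\omega_{L,t}\ge0$ with
$$z_t(a)-\max_{b\neq a}z_t(b)\ge\prod_l\omega_{l,t},\qquad \omega_{l,t+1}\ge\omega_{l,t}+\eta R_tq_t\prod_{j\ne l}\omega_{j,t}.\tag{7}$$
Suppose at least $L-1$ of them are initially at least $\omega>0$. Let $P_n$ be the probability that the next $n$ pulls are all of $a$.

1. If $L=2$, then $P_n\ge c\min\{1,\omega^2/\log(Kn)\}^{C}$, where $c,C$ depend only on $K$, $\eta$ and $r(a)$.
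2. If $L\ge3$, then $\inf_nP_n>0$.

## 6. The Effect of Depth

Chung et al. (2021) and Mei et al. (2021) observed that an algorithm can commit to an arm forever if $q_t$ is summable when that arm is pulled repeatedly. Repeated rewarded pulls amount to gradient descent on a cross-entropy loss. For homogeneous networks of degree $L$, Lyu and Li (2020) obtained the loss rate $1/(t\log^{2-2/L}t)$, which is summable exactly when $L>2$. Lemma 5.3 makes this connection rigorous for every learning rate.

Say that an initialization *favors* arm $b$ if:

- $W_1x,W_2,\dots,W_{L-1}$ are entrywise nonnegative, with positive top-left entries;
- row $b$ of $W_L$ is entrywise at least every other row.

A Gaussian initialization of any scale favors $b$ with positive probability. With $x=e_1$, identity hidden layers and a zero output layer favor every arm.

**Theorem 6.1.** Let $K\ge2$, $\eta>0$ and $B_t=0$. Suppose that, with positive probability, the initialization of a linear or ReLU network favors a suboptimal arm $b$.

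1. If $L=2$, then $\mathbb E[\mathrm{Reg}(T)]\ge cT/(\log T)^C$ for all $T\ge2$, with $c,C$ independent of $T$.
2. If $L\ge3$, then with positive probability arm $b$ is pulled in every round.

*Proof.* Let $\omega_1,\dots,\omega_{L-1}$ be the top-left entries above, and let $\omega_L:=\min_{a\ne b}(W_L(b,1)-W_L(a,1))$. When $b$ is pulled, the signal passed back from the output layer is
$$W_L^\top g_t=R_t\sum_{a\neq b}\pi_t(a)\big(W_L(b,\cdot)-W_L(a,\cdot)\big)^\top .$$
It is nonnegative, and its first entry is at least $R_tq_t\omega_L$. All activations are nonnegative, so the entries of $W_1x,W_2,\dots,W_{L-1}$ do not decrease. Each difference $W_L(b,\cdot)-W_L(a,\cdot)$ increases by at least $\eta R_tq_t$ times the last hidden layer.

Thus the weights keep favoring $b$, and the first unit of every hidden layer stays active. Keeping only the path through these units gives (7). Apply Lemma 5.3 on a positive-probability set of initializations with a common $\omega>0$. ∎

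## 7. The Effect of Learning Rate Decay

The optimization landscape is not responsible for Theorem 5.1.

**Theorem 7.1.** Use two linear layers and any baseline in $[0,1]$. Suppose the means are distinct, and the initial matrix $\binom{W}{h^\top}$, with $W$ centered, has rank $K$. Use deterministic learning rates $\eta_t\in(0,1/2]$ with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then $\pi_t(1)\to1$ almost surely.

The rank condition holds almost surely for a Gaussian initialization of width $d\ge K$. Convergence of the gradient to zero would not suffice here, since the logit gradient vanishes at every deterministic policy. We instead show that the weights diverge, rescale the trajectory as in Borkar and Meyn (2000), and prove that arm $1$ leads on every limiting path.

## 8. Conclusions

The global convergence of REINFORCE with a constant learning rate depends on the parameterization. One hidden layer turns almost sure success into almost sure failure, and further layers can end exploration altogether.

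These results are asymptotic, and the failure times given by the proofs are very long. We have not treated output biases or normalization layers. Theorem 5.2 is proved only for the stated initializations, and Theorems 5.2 and 6.1 only without a baseline. The slowest decay that restores convergence for networks remains to be determined.

## A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Ideal steps.** Suppose $0<\rho\le\sqrt2-\varepsilon/2$. Let $b$ be a runner-up, so that $z(1)-z(b)=m$. An *ideal step* is (2) with $\eta g=s(e_b-e_1)$, where $s\in[\eta\alpha,1/2]$.

By Cauchy–Schwarz, $\|W^\top(e_1-e_b)\|^2\ge m^2/H$. Hence (3) gives
$$m'\le m-s\,(2H+m^2/H)+2s^2m=H(1-s\rho)(\rho-2s).$$
Also $\langle h',h\rangle=H-sm$, so $\|h'\|\ge(1-s\rho)\|h\|\ge\|h\|/4$. It follows that
$$\rho'\le\max\Big\{0,\frac{\rho-2s}{1-s\rho}\Big\}\le\max\{0,\ \rho-s(2-\rho^2)\}.$$
With $\kappa:=\eta\alpha\varepsilon/2$, we obtain
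$$\rho'\le\rho-\kappa\ \text{ if }\rho\ge\eta\alpha,\qquad m'\le-\eta\alpha H/4\ \text{ if }\rho<\eta\alpha.\tag{8}$$

**Cycles.** Let $n:=\lceil4/\kappa\rceil+1$, and let $p_0\in(0,1/2)$ be chosen below. Split the future into cycles. A cycle ends as soon as one of the following happens, checked in this order.

- (i) An arm other than $1$ is pulled.
- (ii) Only arm $1$ has been pulled, and the $p_t$ of the cycle's completed rounds sum to at least $p_0$.
- (iii) The current state has $p\ge p_0$.

Call a cycle *good* if it ends by (iii), or by (i) with a runner-up receiving reward $1$.

Since $(1-p)e^p\le1$, the process $\mathbb I\{\text{only arm 1 so far}\}\exp(\sum p_t)$ is a supermartingale within a cycle. So (ii) has probability at most $e^{-p_0}$. Given that an arm other than $1$ is pulled in a round, it is a rewarded runner-up with probability at least $\min_ar(a)/K$. Each cycle is therefore good with conditional probability at least $(1-e^{-p_0})\min_ar(a)/K$. The first $n$ cycles are all good with probability at least a constant.

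**Good cycles are almost ideal.** By (5), the pulls of arm $1$ in a good cycle move $\theta$ by at most $2p_0\|\theta\|$. If the cycle ends by (i), its last update starts from a state with $p<p_0$, and so with $\rho>0$. That update differs from an ideal step by at most $p_0\|\theta\|$.

The function $\rho$ is scale invariant, and it is locally Lipschitz where $h\ne0$. It is therefore uniformly continuous under relative perturbations on the cone $\{\|\theta\|\le15^{n+1}\sqrt\Lambda\,\|h\|\}$. Choose $p_0$ small in terms of $n,\Lambda,\kappa$. By induction and (8), the following hold for the first $n$ good cycles, up to the first that ends by (iii).

- Within each cycle, $\|\theta\|$ grows by a factor of at most $3$, and $\|h\|$ shrinks by a factor of at most $5$.
- Each cycle that ends by (i) has $\rho\le\sqrt2-\varepsilon/2$ before its last update. It either lowers $\rho$ by at least $\kappa/2$ or makes $m$ negative.

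Since $m\le0$ implies $p\ge1/2$, one of these $n$ cycles ends by (iii). At that time $p'\ge p_0$ and $H'\ge25^{-n}H$. Until then, (5) gives $p_t\ge e^{-9^n\Lambda H}/K$. Rule (ii) therefore bounds the elapsed time by $e^{CH}$. ∎

### A.2 Proof of Lemma 4.2

Start the clock at $0$. We choose $\varepsilon\le0.01$ below, and then take $H_0$ large. Let $\tau$ be the first time at which
$$\rho_t<\sqrt2-\varepsilon,\qquad\text{or}\qquad H_t<H_0/2,\qquad\text{or}\qquad D_t>D_0+H_0 .$$
For $t<\tau$ we have $\rho_t\ge1.4$, so (6) gives $D_t\ge0.3H_t$. Since $D_t\le\Lambda H_0$, it follows that $\|\theta_t\|^2=D_t+2H_t\le9\Lambda H_0$. By (5),
$$\|\theta_t\|^2\le36\Lambda H_0\qquad\text{for all }t\le\tau .$$
For $t<\tau$ we also have $p_t\le Ke^{-0.7H_0}\le\min\{\varepsilon,\Delta/2\}$ and $K/H_t\le\varepsilon$.

**The hidden layer grows.** For $t<\tau$, (1) gives
$$\langle\bar g_t,z_t\rangle=\sum_{b\ne1}\pi_t(b)\,(\pi_t^\top r-r(b))\,(z_t(1)-z_t(b))\ge\tfrac\Delta2\,p_tm_t .$$
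By (4), $\mathbb E_t[H_{t+1}-H_t]\ge\eta\Delta p_tH_t$. Optional stopping yields
$$\mathbb E\sum_{t<\tau}p_tH_t\le\frac{36\Lambda H_0}{\eta\Delta}.\tag{9}$$
Together with (5), this gives $\mathbb E\tau\le Ce^{9\Lambda H_0}$. Moreover, $\mathbb EH_\tau\ge H_0$ and $H_\tau\le36\Lambda H_0$, so
$$\mathbb P(H_\tau\ge H_0/2)\ge\frac1{72\Lambda}.\tag{10}$$

**The imbalance barely grows.** Let $t<\tau$. If $a_t=1$, then (4) gives $D_{t+1}-D_t\le2p_t^2H_t\le2\varepsilon p_tH_t$. If $a_t=b\ne1$, then
$$\langle\pi_t-e_b,z_t\rangle=z_t(1)-z_t(b)-\sum_a\pi_t(a)(z_t(1)-z_t(a))\ge m_t-K,$$
because $ye^{-y}\le1$ for $y\ge0$. Using $\|W^\top g\|^2\ge\langle g,z\rangle^2/H$ in (4), we get
$$D_{t+1}-D_t\le\big(2-(\sqrt2-2\varepsilon)^2\big)H_t\le6\varepsilon H_t .$$
Hence $\mathbb E_t[(D_{t+1}-D_t)^+]\le8\varepsilon p_tH_t$. By (9) and Markov's inequality,
$$\mathbb P(D_\tau>D_0+H_0)\le\frac{288\Lambda\varepsilon}{\eta\Delta}.$$

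Choose $\varepsilon$ so that this is at most $1/(216\Lambda)$. Choose $C$ so that $\mathbb P(\tau>e^{CH_0})\le1/(216\Lambda)$. By (10), with probability at least $1/(216\Lambda)$ we have $\tau\le e^{CH_0}$, and neither the second nor the third stopping condition holds at $\tau$. The first must then hold. ∎

### A.3 Proof of Lemma 4.4

Work on the event where $M_t\to\infty$ and $\|h_t\|=o(M_t)$. Fix $\varepsilon>0$. Call arm $a$ *far* in round $t$ if $\|W_t^\top(e_a-\pi_t)\|>\varepsilon M_t$. Let $f_t$ be the total probability of the far arms.

A rewarded pull of a far arm moves $h$ by at least $\eta\alpha\varepsilon M_t$. Since $M_{t+1}\le2M_t$, this happens only finitely often. By Fact E.1, $\sum_tf_t<\infty$, and far arms are pulled only finitely often.

Let $\xi_t\in\mathbb R^K$ be a fixed column of $W_t$. Define
$$\Phi(\xi,\ell):=\max_{S\subseteq[K]}\Big\{\sum_{a\in S}\xi(a)-\ell\,|S|\,(K-|S|)\Big\},\qquad \ell_t:=2\varepsilon M_t .$$
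Let $S$ attain $\Phi(\xi_{t+1},\ell_t)$, and let $a\in S$ and $b\notin S$. Comparing $S$ with $S\setminus\{a\}$ and with $S\cup\{b\}$ gives
$$\xi_{t+1}(a)\ge\ell_t(K-2|S|+1),\qquad \xi_{t+1}(b)\le\ell_t(K-2|S|-1).$$
So entries on opposite sides of $S$ differ by at least $4\varepsilon M_t$.

For two arms that are not far, the entries of $\xi_{t+1}$ differ by at most $2\varepsilon M_t+o(M_t)$. Hence, for large $t$, either $S$ or its complement consists only of far arms, none of which is pulled. The entries of $g_t$ sum to zero, so $|\sum_{a\in S}g_t(a)|\le f_t$. Since $\ell_t$ is nondecreasing,
$$\Phi(\xi_{t+1},\ell_{t+1})\le\Phi(\xi_{t+1},\ell_t)\le\Phi(\xi_t,\ell_t)+\|h_t\|f_t .$$
Summing gives $\Phi(\xi_t,\ell_t)=o(M_t)$.

Now take $S=\{a\}$ and its complement, and recall that $\xi_t$ sums to zero. We obtain $|\xi_t(a)|\le2K\varepsilon M_t+o(M_t)$. This holds for every column, so $\limsup_t\|\theta_t\|/M_t\le2K\varepsilon\sqrt{Kd}$. For small $\varepsilon$, this contradicts the fact that $\|\theta_t\|=M_t$ infinitely often. ∎

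## B. Proof of Lemma 5.3

Let $Q$ be the law of the process in which arm $a$ is forced in every round. Put $S_t:=\eta\sum_{s<t}R_sq_s$, counting from the start of the run. By (7), $1-q_t\ge1/K$, so $\log(1-q_t)\ge-Kq_t$. Jensen's inequality gives
$$P_n=\mathbb E_Q\prod_{t\le n}(1-q_t)\ge\exp\Big(-\frac{K}{\eta\,r(a)}\,\mathbb E_QS_{n+1}\Big).\tag{11}$$

We bound $S_{n+1}$ on every path, and may assume that it reaches $1$. At the first time that $S_t\ge1$, we have $S_t\le1+\eta$. By (7), all the $\omega_{l,t}$ are then at least $y:=\min\{\omega,\omega^{L-1}\}$. Starting from $y$ at that time, define
$$y_{t+1}:=y_t+\eta R_tq_t\,y_t^{L-1}.$$
By induction, $\omega_{l,t}\ge y_t$ for all $l$, so $q_t\le Ke^{-y_t^L}$. Since $u^{L-2}e^{-u^L}\le1$, we get $y_{t+1}\le Ay_t$ with $A:=1+\eta K$. Therefore
$$S_{t+1}-S_t=\frac{y_{t+1}-y_t}{y_t^{L-1}}\le A^{L-1}\int_{y_t}^{y_{t+1}}\frac{du}{u^{L-1}} .$$

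If $L\ge3$, the integral over $[y,\infty)$ is finite, so $S_{n+1}$ is bounded uniformly in $n$.

If $L=2$, then $y=\omega$. The rounds with $y_t^2\le\log(Kn)$ contribute at most $A\log^+\big(A\sqrt{\log(Kn)}/\omega\big)$. The other rounds have $q_t\le1/n$ and contribute at most $\eta$.

Both claims now follow from (11). ∎

## C. Proof of Theorem 5.2

By the coupling in the proof of Theorem 5.1, it suffices to treat linear networks. Under either initialization, $W_t=w_tv^\top$ and $h_t=\beta_tv$ for a fixed unit vector $v$. Then
$$z_t=\beta_tw_t,\qquad w_{t+1}=w_t+\eta\beta_tg_t,\qquad \beta_{t+1}=\beta_t+\eta\langle w_t,g_t\rangle .$$
At any given time we may change the signs of $w,\beta,v$ so that $\beta\ge0$. If $\beta>0$ and $a$ maximizes $z$, then (7) holds from that time on with
$$L=2,\qquad \omega_1=\beta,\qquad \omega_2=w(a)-\max_{b\ne a}w(b).\tag{12}$$

Let $E$ be the event that the lower limit in the theorem exceeds $1/2$. Call a round *$\delta$-confident* if $\pi_t(1)\ge1/2+\delta$. By Fact E.2, almost surely on $E$ there is a rational $\delta>0$ such that, for all large $T$, at least $\delta T$ of the first $T$ rounds are $\delta$-confident. There are countably many choices, so we fix $\delta$.

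**First part: the weights grow.** Let $T_k$ be the first time that $\|\theta_t\|^2>k$, and let $n_k:=\lceil e^{2k}\rceil$. In a confident round, $\omega_1\omega_2=m\ge4\delta$. By Lemma 5.3, the next $n_k$ pulls are all of arm $1$ with probability at least $ck^{-C}$. By (5), the probability that this happens and all these rounds precede $T_k$ is at most $(1-e^{-k}/K)^{n_k}$.

So, for large $k$, from any confident round before $T_k$, the time $T_k$ arrives within $n_k$ rounds with probability at least $e^{-k}$. The probability that more than $n_k^2$ confident rounds precede $T_k$ is then at most $(1-e^{-k})^{n_k}$, which is summable in $k$.

Hence, almost surely on $E$, we have $T_k\le e^{5k}$ for all large $k$. It follows that $M_t\to\infty$ and $\log t\le6M_t^2$ for all large $t$. By Lemma 4.4, there is an integer $\Lambda$ such that, infinitely often,
$$\|\theta_t\|^2\le\Lambda H_t\qquad\text{and}\qquad\log t\le\Lambda H_t .\tag{13}$$

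**Second part: a suboptimal arm takes over.** Fix $\Lambda$ and a large $t$ satisfying (13). By Corollary 4.3, with probability at least $c$ we reach, by round $e^{CH_t}$, a state with $p\ge c$ and $\beta^2\ge cH_t$.

Suppose arm $1$ is still the only maximizer of $z$. Then a runner-up $b$ has probability at least $c/K$, and $m\le\log(K/c)$. With constant probability, $b$ is pulled next and rewarded. For that update $\langle g,z\rangle\ge-m$, so
$$\beta'\ge\beta-\eta m/\beta\ge\beta/2,\qquad w'(b)-w'(1)\ge\eta\beta-m/\beta>0 .$$

Thus, with probability at least a constant, there is a round $t'\in[t,e^{CH_t}]$ in which a suboptimal arm maximizes $z$ and $\beta^2\ge cH_t$. Apply Lemma 5.3 with (12) and $n=(t')^2$. Since $\log(Kn)\le CH_t$, that arm is pulled in all of the next $(t')^2$ rounds with probability at least a constant.

By Fact E.3, almost surely on $E$ such runs start at arbitrarily late rounds $t'$. At the end of each, the frequency of arm $1$ is at most $1/t'$. This contradicts the definition of $E$, so $\mathbb P(E)=0$. ∎

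## D. Proof of Theorem 7.1

Write $\theta=\binom{W}{h^\top}$. Then
$$\theta_{t+1}=(I+\eta_tG(g_t))\,\theta_t,\qquad G(g):=\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix}.$$
Put $\nu_t:=1-\max_a\pi_t(a)$ and $\gamma_t:=\bar g_t/\nu_t$. Let $\kappa:=\min_{a\neq b}(r(a)-r(b))^2/K$. As in Mei et al. (2023, proof of Lemma 4.3),
$$\langle r,\bar g_t\rangle=\sum_{a<b}\pi_t(a)\pi_t(b)(r(a)-r(b))^2\ge\kappa\nu_t .$$
Together with (1), this gives three properties.

- (a) $\|\gamma_t\|_\infty\le1$, $\gamma_t(1)\ge0$, and $\langle r,\gamma_t\rangle\ge\kappa$.
- (b) If two arms have logits at least $z_t(a)+y$, where $y>0$, then $|\gamma_t(a)|\le\pi_t(a)/\nu_t\le e^{-y}$.
- (c) If $p_t\le\Delta$, then $\gamma_t(b)\le0$ for all $b\ne1$.

**First part: the weights are unbounded.** The objective $J(\theta):=\pi_\theta^\top r$ is bounded, and its Hessian is bounded on every ball. Until the process leaves a fixed ball,
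$$\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\eta_t\|\nabla J(\theta_t)\|^2-C\eta_t^2 .$$
On that ball, $\|\nabla J\|\ge\|\bar g\|\|h\|\ge c\|h\|$. So $\sum_t\eta_t\|h_t\|^2<\infty$ on almost every bounded path. On such a path $\bar g_t=\bar g_*+O(\|h_t\|)$, where $\bar g_*\ne0$ is the value at the uniform policy. Also, $\sum_t\eta_t(g_t-\bar g_t)$ converges almost surely.

Split time into blocks in which the $\eta_t$ sum to some $u\in[1,2]$. By Cauchy–Schwarz, the partial sums of $\eta_t(g_t-\bar g_*)$ within a block tend uniformly to zero. Summation by parts and Grönwall's inequality then show that the product of the update matrices over a block is $\exp(uG(\bar g_*))+o(1)$.

The matrix $\exp(uG(\bar g_*))$ multiplies $y_*:=(\bar g_*/\|\bar g_*\|,1)$ by at least $e^{\|\bar g_*\|}$. It has operator norm at most $1$ on $y_*^\perp$. Late blocks therefore preserve the cone of half-angle $\pi/4$ around $y_*$, and they expand the $y_*$-component of its vectors by a fixed factor above $1$.

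Every update matrix is invertible and preserves $\mathbf 1^\perp\times\mathbb R$. By the rank assumption, the columns of $\theta_t$ span this space for all $t$. So $y_*=\theta_T\xi$ for some vector $\xi$, where $T$ starts a late block. Then $\theta_t\xi$ is unbounded, a contradiction. Hence $M_t\to\infty$ almost surely.

**Second part: limiting paths.** Use the clock $\sigma_t:=\sum_{s<t}\eta_s\nu_s$. We have $\mathbb E_t\|g_t\|\le2\sqrt2\,\nu_t$. If $\sigma_t$ were bounded, Fact E.1 would give $\sum_t\eta_t\|g_t\|<\infty$, and the weights would be bounded. So $\sigma_t\to\infty$.

The martingale $\sum_t\eta_tG(g_t-\bar g_t)\theta_t/M_t$ is bounded in $L^2$, so it converges. Kronecker's lemma gives
$$\theta_t=\sum_{s<t}(\sigma_{s+1}-\sigma_s)\,G(\gamma_s)\,\theta_s+o(M_t).\tag{14}$$
The matrix $W^\top W-hh^\top$ changes in round $t$ by $\eta_t^2(\|g_t\|^2h_th_t^\top-W_t^\top g_tg_t^\top W_t)$. This has norm at most $2\eta_t^2M_t^2$, so
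$$W_t^\top W_t-h_th_t^\top=o(M_t^2).\tag{15}$$

Fix a sample path with these properties and any sequence $t_n\to\infty$. View $\theta_t/M_{t_n}$ and $\gamma_t$ as step functions of $s=\sigma_t-\sigma_{t_n}$. By (14) and Grönwall's inequality, on compact intervals the former are uniformly bounded and within $o(1)$ of uniformly Lipschitz functions. Along a subsequence, they converge locally uniformly on $\mathbb R$, and the latter converge weak-*.

The limit solves $\dot\theta=G(\gamma)\theta$ and has norm at most $1$ on $(-\infty,0]$. Suppose it is nonzero at $s=0$, and hence everywhere. By (15), $W=wv^\top$ and $h=\|w\|v$ for a unit vector $v$. Since $\dot h=W^\top\gamma$ is parallel to $v$, the vector $v$ is constant. Thus
$$\dot w=\|w\|\,\gamma,\qquad z=\|w\|\,w .$$
Property (a) passes to the limit. Since $M_{t_n}\to\infty$, properties (b) and (c) give the following for almost every $s$.

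- (b′) $\gamma(a)=0$ if two entries of $w$ are strictly larger than $w(a)$.
- (c′) $\gamma(b)\le0$ for all $b\ne1$ if $w(1)$ is the strict maximum.

**Third part: arm 1 leads on every nonzero limit.** By (a), $\frac{d}{ds}\langle r,w\rangle\ge\kappa\|w\|$. Since $w$ is bounded on $(-\infty,0]$, its norm is integrable there. Hence $w(s)\to0$ as $s\to-\infty$. As $w(1)$ is nondecreasing, it is nonnegative everywhere.

The function $\ell:=\min_aw(a)$ is negative, because $w$ is nonzero and sums to zero. It tends to $0$ at $-\infty$. So, before any given time, $\dot\ell<0$ on a set of positive measure. By (b′), at almost every such time at most one entry exceeds $\ell$. That entry is $w(1)$, so $w(1)>0>w(b)$ for all $b\ne1$.

By (a) and (c′), from then on $w(1)$ is nondecreasing and the other entries are nonincreasing. Therefore, on all of $\mathbb R$, the margin is positive and $\|\theta\|$ is nondecreasing.

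**Conclusion.** Suppose $\liminf_t\|\theta_t\|/M_t<1-\varepsilon$ for some $\varepsilon\in(0,1)$. Choose $t_n\to\infty$ so that each $t_n$ is the first time, after a record of $\|\theta_t\|$, at which this ratio is at most $1-\varepsilon$. Since $\eta_t\to0$, the limit has norm $1-\varepsilon$ at $s=0$.

Either this limit has norm $1$ at some $s\le0$, or its norm is at least $1-\varepsilon$ on all of $(-\infty,0]$. Both contradict the third part. Hence $\|\theta_t\|/M_t\to1$.

Every limiting path is therefore nonzero and has a positive margin at $s=0$. So $\liminf_tm_t/M_t^2>0$, and $\pi_t(1)\to1$. ∎

## E. Supporting Results

We use three standard facts; see D. Williams (1991, Chapters 12 and 14).

**Fact E.1 (Conditional Borel–Cantelli).** Let $X_t$ be nonnegative, uniformly bounded, and determined by the end of round $t$. Almost surely, $\sum_tX_t<\infty$ if and only if $\sum_t\mathbb E_tX_t<\infty$.

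**Fact E.2 (Martingale strong law).** Consider a martingale with bounded increments and cumulative conditional variance $V_t$. Almost surely, it converges on $\{V_\infty<\infty\}$ and is $o(V_t)$ on $\{V_\infty=\infty\}$.

**Fact E.3 (Repeated chances).** Let $A_t$ be events determined by the whole trajectory, and let $c>0$. Almost surely, if $\mathbb P_t(A_t)\ge c$ for infinitely many $t$, then infinitely many $A_t$ occur. This follows by applying Lévy's zero–one law to $\bigcup_{t\ge n}A_t$ for each $n$.
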